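# How Much Well-posedness Does the Subdifferential Calculus of Optimal Value Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov's estimate for the limiting subdifferential of an optimal value function assumes approximate well-posedness. For lower semicontinuous objectives on arbitrary Banach spaces, we extend it to problems that are well-posed only along a prescribed set of parameters. A dense set suffices for the original conclusion, density being taken in a topology adapted to the optimal value. When the optimal value is lower semicontinuous, we determine exactly which subgradients such a hypothesis guarantees. This is done for Ioffe's approximate subdifferential in all Banach spaces, and for the limiting subdifferential when the parameter is finite-dimensional or the data are Lipschitz on reflexive spaces. If the decision space or the parameter space is separable, no well-posedness is needed outside a set of parameters that is meagre in the same topology. Every meagre $F_\sigma$ set is the exceptional set of a Lipschitz problem, and for reflexive parameter spaces the separability assumption is necessary.

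## 1. Parametrized optimization problem

Throughout, $X$ and $P$ are real Banach spaces, $X\times P$ carries the maximum norm, and $h:X\times P\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc). Problem $\mathcal P_h$ consists in minimizing $h(\cdot,p)$ for a given $p\in P$. Its optimal value is
$$v(p)=h_{\inf}(p)=\inf_{x\in X}h(x,p)\in[-\infty,+\infty].$$
The *solutions* at $p$ are the points $x$ with $h(x,p)=v(p)\in\mathbb R$. For a solution $x_0$ at $p_0$, we study the estimate
$$\{0\}\times\partial^Lv(p_0)\subset\partial^Lh(x_0,p_0),\tag{1}$$
where $\partial^L$ is the limiting subdifferential.

The domain of a function is the set where it is finite. We write $p_k\to_v p_0$ when $p_k\to p_0$ and $v(p_k)\to v(p_0)$. The indicator and distance functions of a set $S$ are denoted by $\psi_S$ and $d_S$.

Let $\tau$ be the topology on $\operatorname{dom}v$ generated by the relatively open sets and the sets $\{v<t\}$, $t\in\mathbb R$. Then $p_k\to_vp_0$ implies $\tau$-convergence. Two cases are familiar.

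- If $v$ is upper semicontinuous, for instance if every $h(x,\cdot)$ is continuous, then $\tau$ is the norm topology. In this case $\tau$-meagre sets are meagre in $P$.
- If $v$ is lsc, then $\tau$ is the topology of the graph of $v$. This graph is the $G_\delta$ set $\operatorname{epi}v\setminus\bigcup_n(\operatorname{epi}v+(0,1/n))$, so complements of $\tau$-meagre sets are $\tau$-dense.

## 2. Infimal convolution problem

For lsc functions $f,g:X\to\mathbb R\cup\{+\infty\}$, the choice $P=X$ and $h(x,p)=f(x)+g(p-x)$ gives the problem $\mathcal P_{f,g}$. Its optimal value is the infimal convolution $f\Box g$, and the counterpart of (1) is
$$\partial^L(f\Box g)(p_0)\subset\partial^Lf(x_0)\cap\partial^Lg(p_0-x_0).\tag{2}$$
If $g$ is finite and continuous, as for Moreau envelopes and distance functions, then $f\Box g$ is upper semicontinuous.

## 3. Well-posedness

For $x_0\in X$ and $p\in\operatorname{dom}v$, put
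$$\Delta(x_0,p)=\inf\Big\{\liminf_{j\to\infty}\|x_j-x_0\|:\ h(x_j,p)\to v(p)\Big\}.$$
*Approximate well-posedness* (AWP) at $p_0$ in the sense of [1] has three requirements: the solution $x_0$ at $p_0$ is unique, $v$ is finite near $p_0$, and $\Delta(x_0,p)\to0$ as $p\to p_0$. We keep only part of the last one.

**Definition 1.** Let $x_0$ be a solution at $p_0$, and let $p_0\in A\subset P$. We call $\mathcal P_h$ *AWP along $A$ at $(x_0,p_0)$* if $\Delta(x_0,p_k)\to0$ whenever $p_k\in A$ and $p_k\to_vp_0$.

AWP implies AWP along $P$. At the other extreme, every problem is AWP along $\{p_0\}$ at each of its solutions at $p_0$.

## 4. Subdifferentials

Let $\varphi$ be an extended-real-valued function on a Banach space $Z$, and let $z_0\in\operatorname{dom}\varphi$. For $\varepsilon\ge0$, the *Fréchet $\varepsilon$-subdifferential* is
$$\partial^{F,\varepsilon}\varphi(z_0)=\Big\{z^*\in Z^*:\ \liminf_{z\to z_0}\frac{\varphi(z)-\varphi(z_0)-\langle z^*,z-z_0\rangle}{\|z-z_0\|}\ge-\varepsilon\Big\}.$$
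The *limiting subdifferential* $\partial^L\varphi(z_0)$ consists of the weak\* limits of sequences $z_k^*\in\partial^{F,\varepsilon_k}\varphi(z_k)$ with $\varepsilon_k\downarrow0$ and $z_k\to_\varphi z_0$.

We use Ioffe's *approximate subdifferential* (the A-subdifferential of [10]) in the following form. We have $z^*\in\partial^I\varphi(z_0)$ if, for every finite-dimensional subspace $M\subset Z$ and every $\varepsilon>0$, there is $z$ with
$$\|z-z_0\|<\varepsilon,\qquad|\varphi(z)-\varphi(z_0)|<\varepsilon,\qquad z^*\in\partial^{F,\varepsilon}(\varphi+\psi_{z+M})(z).$$
Weak\* convergence implies norm convergence of the restrictions to $M$, so $\partial^L\varphi\subset\partial^I\varphi$. Equality holds for locally Lipschitz functions on weakly compactly generated Asplund spaces, in particular on reflexive spaces [11, Section 9].

Our results involve two further sets, both determined by $v$, $A$ and $p_0$ alone. Let $p\in\operatorname{dom}v$, $p^*\in P^*$ and $\varepsilon>0$.

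**Definition 2.** An *$(\varepsilon,N)$-descent chain* of $v-p^*$ from $p$ is a list $p=q_0,q_1,\dots,q_N$ such that
$$\|q_i-q_{i-1}\|\le\frac\varepsilon N,\qquad v(q_i)\le v(p)+\langle p^*,q_i-p\rangle-\frac{i\varepsilon^2}{N}\qquad(1\le i\le N).$$
We write $p^*\in\partial^{D,\varepsilon}v(p)$ if, for some $N\ge1$, no such chain exists. The set $\partial^D_Av(p_0)$ consists of the weak\* limits of sequences $p_k^*\in\partial^{D,\varepsilon_k}v(p_k)$ with $\varepsilon_k\downarrow0$, $p_k\in A$ and $p_k\to_vp_0$.

**Definition 3.** An *$\varepsilon$-descent curve* of $v-p^*$ from $p$ is a 1-Lipschitz map $\gamma:[0,\varepsilon]\to P$ with $\gamma(0)=p$ and
$$v(\gamma(t))\le v(p)+\langle p^*,\gamma(t)-p\rangle-\varepsilon t\qquad(0\le t\le\varepsilon).$$
We write $p^*\in\partial^\Gamma_Av(p_0)$ if the following holds. For every finite-dimensional subspace $L\subset P$ and every $\varepsilon>0$, there is $p\in A$ with $\|p-p_0\|<\varepsilon$ and $|v(p)-v(p_0)|<\varepsilon$ such that $p+L$ contains no $\varepsilon$-descent curve of $v-p^*$ from $p$.

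## 5. Main results

**Theorem 1.** *If $\mathcal P_h$ is AWP along $A$ at $(x_0,p_0)$, then*
$$\{0\}\times\partial^D_Av(p_0)\subset\partial^Lh(x_0,p_0).$$
*If, moreover, $A$ is $\tau$-dense in a $\tau$-neighbourhood of $p_0$, then $\partial^Lv(p_0)\subset\partial^D_Av(p_0)$, and hence (1) holds.*

The case $A=P$ contains the limiting assertion of Ivanov's Theorem 1 in [1], which is the closest earlier result; see also Ivanov and Thibault [2]. That theorem extends work in [3], [4], [5]. Other versions of (1) assume inner semicontinuity or semicompactness of a solution map [6, Theorem 1.108], [7]. Directional estimates under directional stability hypotheses are proved in [8], [9].

The next theorem identifies the best possible conclusion for each lsc optimal value and each set $A$. We normalize the solution to $x_0=0$.

**Theorem 2.** *Let $X\neq\{0\}$, let $v:P\to\mathbb R\cup\{+\infty\}$ be lsc, and let $A\subset P$ and $p_0\in A\cap\operatorname{dom}v$. Let $\mathcal H$ be the class of lsc functions $h$ such that $h_{\inf}=v$, the point $0$ is a solution at $p_0$, and $\mathcal P_h$ is AWP along $A$ at $(0,p_0)$.*

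*(a) For arbitrary Banach spaces,*
$$\partial^\Gamma_Av(p_0)=\{p^*:\ (0,p^*)\in\partial^Ih(0,p_0)\text{ for all }h\in\mathcal H\}.$$

*(b) If $\dim P<\infty$, then*
$$\partial^\Gamma_Av(p_0)=\partial^D_Av(p_0)=\{p^*:\ (0,p^*)\in\partial^Lh(0,p_0)\text{ for all }h\in\mathcal H\}.$$

*(c) If $X$ and $P$ are reflexive and $v$ is Lipschitz on $P$, then*
$$\partial^\Gamma_Av(p_0)=\{p^*:\ (0,p^*)\in\partial^Lh(0,p_0)\text{ for all Lipschitz }h\in\mathcal H\}.$$

In cases (b) and (c), the condition $\partial^Lv(p_0)\subset\partial^\Gamma_Av(p_0)$ is therefore necessary and sufficient for (1) to hold throughout the class considered. Taking $A=\{p_0\}$ describes what survives with no well-posedness. We claim exactness for $\partial^L$ only in these two cases.

**Example 1.** Let $v=-\|\cdot\|$ on the Euclidean plane and $p_0=0$. Then $\partial^\Gamma_Av(0)$ is the set of cluster points of $-p/\|p\|$ as $p\to0$ in $A\setminus\{0\}$. These points belong to it by Lemma 1 below and Theorem 2(b). For any other $p^*$, concavity provides descent segments with a uniform rate. Thus (1) is guaranteed exactly when $A$ approaches $0$ from every direction, which a single sequence can do.

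For most parameters, the well-posedness hypothesis can be dropped altogether.

**Theorem 3.** *Suppose that $X$ or $P$ is separable. Then, for every lsc $h$, the set*
$$E_h=\{p_0\in\operatorname{dom}v:\ (1)\text{ fails for some solution }x_0\text{ at }p_0\}$$
*is $\tau$-meagre. In particular, it is meagre in $P$ if $v$ is upper semicontinuous.*

*If $P$ is separable, then $\partial^Lv(p_0)\subset\partial^D_{\{p_0\}}v(p_0)$ outside a $\tau$-meagre set that depends only on $v$.*

The nearest result of this kind known to us is due to Giles and Sciffer [12]. They show that the upper Dini and Clarke derivatives of a locally Lipschitz function on a separable space agree generically. This yields the Clarke analogue of (1) generically, for Lipschitz data and separable $P$. See also [13].

**Remark 1.** Theorem 3 is not a consequence of generic well-posedness. Let $P=\mathbb R$, let $X=\ell^2(\mathbb R)$ with unit vectors $e_t$, and let $v$ be any Lipschitz function. Put
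$$h(x,p)=v(p)+\inf_{t\in\mathbb R}\big(\|x-e_t\|+|p-t|\big).$$
The unique solution at $p$ is $e_p$, and $\Delta(e_{p_0},p)=\sqrt2$ for $p\ne p_0$. So AWP and inner semicompactness fail at every parameter.

**Remark 2.** In general, $\tau$ cannot be replaced by the norm topology. Enumerate the rationals as $(r_n)$, and set $v(r_n)=-1/n$ and $v=0$ elsewhere on $\mathbb R$. The lsc function $h(x,p)=\min\{|x|,v(p)+e^{-|x|}\}$ has optimal value $v$. Since $\partial^{F,0}v(r_n)=\mathbb R$, we have $\partial^Lv(p)=\mathbb R$ at every irrational $p$. But $h$ equals $|x|$ near $(0,p)$, so (1) fails there.

The size of the exceptional set and the separability assumption in Theorem 3 are both sharp.

**Theorem 4.** *(a) Let $X$ and $P$ be nonzero, and let $F\subset P$ be a meagre $F_\sigma$ set. There is a Lipschitz $h$ with finite Lipschitz optimal value such that $E_h=F$. At each $p_0\in F$, (1) fails for every solution.*

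*(b) Let $X$ and $P$ be nonseparable, with $P$ reflexive. There is a continuous $h$ with finite continuous optimal value such that, at every $p_0\in P$, solutions exist and (1) fails for all of them.*

In particular, (1) can fail at Lebesgue almost every parameter of a Lipschitz problem with $X=P=\mathbb R$.

**Corollary 1.** *If $\mathcal P_{f,g}$ is AWP along $A$ at $(x_0,p_0)$, then*
$$\partial^D_A(f\Box g)(p_0)\subset\partial^Lf(x_0)\cap\partial^Lg(p_0-x_0).$$
*If $X$ is separable, then, with no well-posedness assumption, (2) holds for all solutions at all $p_0$ outside a $\tau$-meagre set. This set is meagre in $X$ when $g$ is finite and continuous.*

## 6. Proofs

Several of the techniques are classical. Obtaining descent from Ekeland's principle, and passing from discrete descent to curves, are standard; see [14]. The category arguments follow the pattern of Fort's theorem [15]. The function $v$ in Theorem 4(a) has a maximal subdifferential, a phenomenon known from Borwein and Wang [16].

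### Two lemmas

The first lemma shows that a Fréchet subgradient at one point gives a subgradient in the sense of Definition 2 on a whole neighbourhood.

**Lemma 1.** *Let $\varepsilon,\eta>0$ and $p^*\in\partial^{F,\varepsilon/4}v(p)$. Then $p$ has a $\tau$-open neighbourhood $U$ such that every $q\in U$ satisfies*
$$p^*\in\partial^{D,\varepsilon}v(q),\qquad\|q-p\|<\eta,\qquad|v(q)-v(p)|<\eta.$$

*Proof.* Put $\Phi=v-p^*$. Choose $N$ so large that, with $\rho=\varepsilon/N$,
$$\Phi(y)\ge\Phi(p)-\tfrac\varepsilon3\|y-p\|\quad\text{whenever }\|y-p\|\le2\rho.\tag{3}$$
Take $0<\delta\le\rho$ with $(1+\|p^*\|)\delta\le\varepsilon\rho/3$, and let
$$U=\{q\in\operatorname{dom}v:\ \|q-p\|<\delta,\ v(q)<v(p)+\delta\}.$$
For $q\in U$ and $\|y-q\|\le\rho$, we get
$$\Phi(y)\ge\Phi(p)-\tfrac23\varepsilon\rho>\Phi(q)-\varepsilon\rho.$$
So even the first step of an $(\varepsilon,N)$-descent chain from $q$ is impossible. By (3), also $v(q)\ge v(p)-(\|p^*\|+\varepsilon)\delta$. The other two assertions follow by taking $\delta$ small. ∎

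**Lemma 2.** *Let $p^*\in\partial^{D,\varepsilon}v(p)$. There is $\delta>0$ such that, for every $x$ with $h(x,p)\le v(p)+\delta$, some $z\in\operatorname{dom}h$ satisfies*
$$\|z-(x,p)\|\le\varepsilon,\qquad h(z)\le v(p)+\varepsilon^2+\varepsilon\|p^*\|,\qquad(0,p^*)\in\partial^{F,3\varepsilon}h(z).$$

*Proof.* Take $N$ from Definition 2, and set $\rho=\varepsilon/N$, $\delta=\varepsilon\rho$ and
$$H(y,q)=h(y,q)-\langle p^*,q-p\rangle.$$
Starting from $z_0=(x,p)$, choose points $z_i$ for as long as possible so that
$$\|z_i-z_{i-1}\|\le\rho,\qquad H(z_i)\le H(z_{i-1})-2\varepsilon\rho.$$
For $i\ge1$, this gives $H(z_i)\le v(p)+\varepsilon\rho-2i\varepsilon\rho\le v(p)-i\varepsilon\rho$. If $z_N$ existed, the $P$-components of $z_0,\dots,z_N$ would form an $(\varepsilon,N)$-descent chain. Hence the process stops at some $i<N$. This means that $H>H(z_i)-2\varepsilon\rho$ on the closed ball $B$ of radius $\rho$ about $z_i$.

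Ekeland's variational principle on $B$ gives a point $z\in B$ that minimizes $H+3\varepsilon\|\cdot-z\|$ over $B$ and satisfies
$$H(z)+3\varepsilon\|z-z_i\|\le H(z_i).$$
Then $\|z-z_i\|<2\rho/3$. Thus $z$ is interior to $B$, and $(0,p^*)\in\partial^{F,3\varepsilon}h(z)$. Finally, $\|z-z_0\|\le N\rho=\varepsilon$ and $H(z)\le H(z_0)\le v(p)+\varepsilon^2$, which gives the bound on $h(z)$. ∎

### Proof of Theorem 1

Let $p^*\in\partial^D_Av(p_0)$. Definitions 1 and 2 give sequences with
$$\varepsilon_k\downarrow0,\quad p_k\to_vp_0,\quad p_k^*\in\partial^{D,\varepsilon_k}v(p_k),\quad p_k^*\xrightarrow{w^*}p^*,\quad\Delta(x_0,p_k)\to0.\tag{4}$$
We show that, for a solution $x_0$ at $p_0$, (4) alone implies $(0,p^*)\in\partial^Lh(x_0,p_0)$.

Let $\delta_k$ be given by Lemma 2. Choose $x_k$ with
$$h(x_k,p_k)\le v(p_k)+\delta_k,\qquad\|x_k-x_0\|\le\Delta(x_0,p_k)+1/k.$$
The lemma yields $z_k\to(x_0,p_0)$ with $(0,p_k^*)\in\partial^{F,3\varepsilon_k}h(z_k)$. The weak\* convergent sequence $(p_k^*)$ is bounded, so
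$$\limsup_k h(z_k)\le v(p_0)=h(x_0,p_0).$$
Since $h$ is lsc, $z_k\to_h(x_0,p_0)$. This proves the first assertion.

Now assume the density condition, and let $p^*\in\partial^Lv(p_0)$. Choose sequences with
$$\varepsilon_k\downarrow0,\qquad q_k\to_vp_0,\qquad p_k^*\in\partial^{F,\varepsilon_k/4}v(q_k),\qquad p_k^*\xrightarrow{w^*}p^*.\tag{5}$$
For large $k$, every $\tau$-neighbourhood of $q_k$ meets $A$. Lemma 1 with $\eta=1/k$ gives $p_k\in A$ with $p_k\to_vp_0$ and $p_k^*\in\partial^{D,\varepsilon_k}v(p_k)$. Hence $p^*\in\partial^D_Av(p_0)$. ∎

### Proof of Theorem 2

*Step 1: from curves to chains.* Let $\dim L<\infty$, and suppose that $p+L$ contains no $\varepsilon$-descent curve of $v-p^*$ from $p$. We claim that
$$p^*\in\partial^{D,\varepsilon}(v+\psi_{p+L})(p).$$
Otherwise $p+L$ contains an $(\varepsilon,N)$-descent chain for every $N$. Interpolate these chains affinely, placing $q_i$ at time $i\varepsilon/N$. The resulting curves are 1-Lipschitz, so a subsequence converges uniformly by the Arzelà–Ascoli theorem. Approximating each $t\in[0,\varepsilon]$ by grid times and using the lower semicontinuity of $v$, we see that the limit is an $\varepsilon$-descent curve. This is a contradiction.

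*Step 2: sufficiency.* Let $p^*\in\partial^\Gamma_Av(p_0)$ and $h\in\mathcal H$, and fix a finite-dimensional subspace $L\subset P$. Step 1 gives $p_k\in A$ with $p_k\to_vp_0$ and
$$p^*\in\partial^{D,1/k}(v+\psi_{p_k+L})(p_k).\tag{6}$$
The function in (6) is the optimal value of the lsc function $h+\psi_{X\times(p_k+L)}$. Apply Lemma 2 to the latter function, choosing $x_k\to0$ as in the proof of Theorem 1. We obtain $z_k\to_h(0,p_0)$ with
$$(0,p^*)\in\partial^{F,3/k}\big(h+\psi_{z_k+(X\times L)}\big)(z_k).$$
Every finite-dimensional subspace of $X\times P$ lies in some such $X\times L$. Therefore $(0,p^*)\in\partial^Ih(0,p_0)$.

*Step 3: a majorant with uniform descent.* Let $p^*\notin\partial^\Gamma_Av(p_0)$. Subtracting a continuous affine function of $p$ from $v$ and from all members of $\mathcal H$, we may assume that $p^*=0$ and $v(p_0)=0$. By Definition 3, there are a finite-dimensional subspace $L$ and $c\in(0,1]$ such that every point $p$ of
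$$A_0=\{p\in A:\ \|p-p_0\|<c,\ |v(p)|<c^2/4\}$$
is the starting point of a $c$-descent curve $\gamma_p$ of $v$ in $p+L$. Set
$$K=\operatorname{cl}\{(\gamma_p(t),\,v(p)-ct):\ p\in A_0,\ 0\le t\le c\}.$$
This is a bounded closed subset of $\operatorname{epi}v$. It has the following property:
$$\begin{gathered}\text{if }(y,s)\in K,\ s>-c^2/4\text{ and }0<t\le c/2,\text{ then}\\ (y+u,s-ct)\in K\text{ for some }u\in L\text{ with }\|u\|\le t.\end{gathered}\tag{7}$$
Indeed, let $(\gamma_{p_j}(t_j),v(p_j)-ct_j)\to(y,s)$. Then $t_j<c/2$ for large $j$. The vectors $\gamma_{p_j}(t_j+t)-\gamma_{p_j}(t_j)$ lie in $L$ and have norm at most $t$, and any cluster point of them serves as $u$.

Put $w(q)=\inf\{s:(q,s)\in K\}$, with $\inf\emptyset=+\infty$. Since $K$ is closed and bounded, $w$ is lsc and the infimum is attained when finite. Also $w\ge v$, with equality on $A_0$. By (7), for some $\eta>0$,
$$\begin{gathered}\text{if }\|q-p_0\|<\eta,\ |w(q)|<\eta\text{ and }0<t\le c/2,\text{ then}\\ w(q+u)\le w(q)-ct\text{ for some }u\in L\text{ with }\|u\|\le t.\end{gathered}\tag{8}$$

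If $v$ is Lipschitz with constant $\ell$, we use instead
$$w(q)=\inf_{(y,s)\in K}\big(s+(\ell+1)\|q-y\|\big).$$
Each term is at least $v(q)+\|q-y\|$. Hence $w$ is Lipschitz, and again $w\ge v$ with equality on $A_0$.

To check (8) for this $w$, take $q$ as in (8) and a minimizing sequence $(y_j,s_j)$ for $w(q)$. Then
$$\limsup_j\|q-y_j\|\le w(q)-v(q)\le(1+\ell)\eta.$$
Since $s_j\ge v(y_j)$, we get $\liminf_j s_j\ge-\ell(2+\ell)\eta$. This exceeds $-c^2/4$ if $\eta$ is small. For large $j$, (7) then gives $u_j\in L$ with $\|u_j\|\le t$ and
$$w(q+u_j)\le s_j-ct+(\ell+1)\|q-y_j\|.$$
A cluster point of $(u_j)$ satisfies (8).

*Step 4: necessity.* Define
$$h(x,p)=\min\{w(p)+\|x\|,\ v(p)+e^{-\|x\|}\}.$$
This function is lsc, and it is Lipschitz when $v$ is. Its optimal value is $v$, and $0$ is the unique solution at every $p\in A_0$. Hence $h\in\mathcal H$.

Let $(x,q)$ be close to $(0,p_0)$, with $h(x,q)$ close to $0$. By the lower semicontinuity of $v$, the second entry of the minimum exceeds $1/2$. So $h(x,q)=w(q)+\|x\|$, and (8) applies. It gives arbitrarily small nonzero $u\in L$ with
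$$h(x,q+u)\le h(x,q)-c\|u\|.$$
Taking $M=\{0\}\times L$ and a small $\varepsilon<c$ in the definition of $\partial^I$, we obtain $(0,0)\notin\partial^Ih(0,p_0)$.

*Conclusion.* Steps 2–4 prove (a). They also prove (c), because $\partial^Ih=\partial^Lh$ for Lipschitz $h$ on the reflexive space $X\times P$.

For (b), taking $L=P$ in (6) gives $\partial^\Gamma_Av(p_0)\subset\partial^D_Av(p_0)$. By Theorem 1, $\partial^D_Av(p_0)$ lies in the last set in (b). That set lies in $\partial^\Gamma_Av(p_0)$ by (a) and the inclusion $\partial^L\subset\partial^I$. ∎

### Proof of Theorem 3

Closures, interiors and boundaries in $\operatorname{dom}v$ refer to $\tau$. Recall that the boundary of an open or closed set is nowhere dense.

*The case of separable $P$.* For $R\in\mathbb N$, the closed ball of radius $R$ in $P^*$ is weak\* compact and metrizable. Fix a countable base $\mathcal W_R$ of its weak\* topology. For $W\in\bigcup_R\mathcal W_R$ and $m\in\mathbb N$, let
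$$O(W,m)=\operatorname{int}\{p\in\operatorname{dom}v:\ \partial^{D,1/m}v(p)\cap W\ne\emptyset\}.$$
The union $E$ of the boundaries of these sets is $\tau$-meagre and depends only on $v$.

Let $p_0\in\operatorname{dom}v\setminus E$ and $p^*\in\partial^Lv(p_0)$. Take sequences as in (5) and an integer $R\ge\sup_k\|p_k^*\|$. Choose $W_m\in\mathcal W_R$ forming a decreasing neighbourhood base at $p^*$.

Fix $m$. For large $k$ we have $p_k^*\in W_m$ and $\varepsilon_k\le1/m$, so $q_k\in O(W_m,m)$ by Lemma 1. Thus $p_0\in\operatorname{cl}O(W_m,m)$. Since $p_0\notin E$, it follows that $p_0\in O(W_m,m)$.

We may therefore pick $q_m^*\in\partial^{D,1/m}v(p_0)\cap W_m$ for every $m$. These functionals converge weak\* to $p^*$, so $p^*\in\partial^D_{\{p_0\}}v(p_0)$. Theorem 1 with $A=\{p_0\}$ gives $E_h\subset E$.

*The case of separable $X$.* Let $(U_n)$ be a countable base of $X$, and put
$$A_n=\Big\{p\in\operatorname{dom}v:\ \inf_{x\in U_n}h(x,p)=v(p)\Big\}.$$
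The union $E$ of the boundaries of the sets $\operatorname{cl}A_n$ is $\tau$-meagre.

Let $x_0$ be a solution at $p_0\notin E$, and let $p^*\in\partial^Lv(p_0)$. Choose $U_{n(k)}\ni x_0$ of diameter at most $1/k$. Then $p_0\in A_{n(k)}$, and hence $p_0\in\operatorname{int}\operatorname{cl}A_{n(k)}$. After passing to a subsequence in (5), we may assume that $q_k\in\operatorname{cl}A_{n(k)}$.

Lemma 1 gives $p_k\in A_{n(k)}$ with $p_k\to_vp_0$ and $p_k^*\in\partial^{D,\varepsilon_k}v(p_k)$. By the definition of $A_{n(k)}$, we have $\Delta(x_0,p_k)\le1/k$. So (4) holds, and $(0,p^*)\in\partial^Lh(x_0,p_0)$. ∎

### Proof of Theorem 4(a)

If $F=\emptyset$, take $h=0$. Otherwise write $F=\bigcup_{n\ge1}F_n$, where each $F_n$ is nonempty, closed and nowhere dense. Inductively, put
$$G_n=F_1\cup\dots\cup F_n\cup D_1\cup\dots\cup D_{n-1},$$
and let $D_n$ be a maximal subset of $P\setminus G_n$ whose points are at mutual distances at least $2^{-n}$. Each $G_n$ is closed and nowhere dense, so $d_{D_n}\le2^{-n}$ on $P$. For $a\in D_n$, let $r_a=\min\{d_{G_n}(a),2^{-n-1}\}>0$.

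Set $\ell_n=1-2^{-n}$ and $w_0=0$. Define
$$c_a(p)=w_{n-1}(a)-2^{-n}r_a+\ell_n\|p-a\|\quad(a\in D_n),\qquad w_n=\min\Big\{w_{n-1},\inf_{a\in D_n}c_a\Big\}.$$
If $w_{n-1}$ is $\ell_{n-1}$-Lipschitz, then
$$c_a(p)\ge w_{n-1}(p)-2^{-n}(r_a-\|p-a\|).\tag{9}$$
By induction, $w_n$ is $\ell_n$-Lipschitz and $0\le w_{n-1}-w_n\le2^{-n}\min\{1,d_{G_n}\}$. Hence $v=\lim w_n$ is 1-Lipschitz, and
$$0\le w_n-v\le2^{-n}\min\{1,d_{G_{n+1}}\}.\tag{10}$$
In particular, $v=w_n$ on $F_n\cup D_n$.

The open balls of radius $r_a$ about the points $a\in D_n$ are disjoint, and $c_a(a)<w_{n-1}(a)$. So (9) gives $w_n=c_a$ near each $a\in D_n$. By (10),
$$v(p)-v(a)\ge(1-2^{1-n})\|p-a\|\quad\text{for $p$ near }a.$$
Thus $\partial^{F,2^{1-n}}v(a)$ contains the closed unit ball of $P^*$. Since $d_{D_n}\to0$, the set $\partial^Lv(p)$ contains this ball for every $p\in P$.

Now let $u_n=w_n+2^{-n-1}\min\{1,d_{F_n}\}$. This function is $(1-2^{-n-1})$-Lipschitz, satisfies $v\le u_n\le v+1$, and equals $v$ exactly on $F_n$. Fix a unit vector $e\in X$ and put
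$$h(x,p)=\min_{n\ge1}\big(u_n(p)+\|x-3ne\|\big).$$
Then $h$ is Lipschitz and $h_{\inf}=v$. The solutions at $p$ are exactly the points $3ne$ with $p\in F_n$.

For $\|x-3ne\|<1$, the minimum is given by its $n$th term. Therefore $(0,p^*)\in\partial^Lh(3ne,p)$ forces $\|p^*\|\le1-2^{-n-1}$. So (1) fails at every solution, and $E_h=F$. ∎

### Proof of Theorem 4(b)

Every reflexive space has a biorthogonal system $(e_\lambda,e_\lambda^*)_{\lambda\in\Lambda}$ in which the $e_\lambda$ span a dense subspace [17]. This is our only use of reflexivity. Since $P$ is nonseparable, $\Lambda$ is uncountable. Normalize so that $\|e_\lambda^*\|=1$, and write $p_\lambda=\langle e_\lambda^*,p\rangle$. Each $p$ has at most countably many nonzero coordinates.

*The optimal value.* Let $C$ be the Cantor function on $[0,1]$. It is locally constant on a dense open set. It also satisfies $C(t)\ge t/2$, since it is nondecreasing and $C(3^{-j})=2^{-j}$.

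For $n\ge2$, the intervals $I_n=[2^{-n}-4^{-n},2^{-n}+4^{-n}]$ are disjoint and accumulate only at $0$. Put
$$\theta_n(t)=4^{-n}\big(1-C(4^n|t-2^{-n}|)\big)\quad(t\in I_n),$$
and $\theta_n=0$ outside $I_n$. Define
$$v(p)=-\sum_{n\ge2}\sup_{\lambda\in\Lambda}\theta_n(p_\lambda).$$
Each $\theta_n$ is uniformly continuous with values in $[0,4^{-n}]$, so $v$ is continuous. Replacing a coordinate of $p$ by $0$ does not decrease $v$. We claim that
$$p_\beta=0\quad\Longrightarrow\quad\tfrac12e_\beta^*\in\partial^Lv(p).\tag{11}$$

Let $T$ be the dense open set of reals $t\ne0$ having a neighbourhood on which all the $\theta_n$ are constant. If $p_\beta=0$, then $p$ is a limit of points $q=\sum_{\lambda\in J}q_\lambda e_\lambda$ with $J$ finite, $\beta\notin J$ and $q_\lambda\in T$ for $\lambda\in J$. Fix such a $q$. Let $m$ be so large that $I_m$ contains no coordinate of $q$, and put $y=q+2^{-m}e_\beta$.

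For all sufficiently small $u\in P$, treating separately the indices in $J$, the index $\beta$ and the remaining indices gives
$$\sup_\lambda\theta_n(y_\lambda+u_\lambda)\le\sup_\lambda\theta_n(y_\lambda)+\sup_\lambda\theta_n(u_\lambda)\qquad(n\ne m),$$
$$\sup_\lambda\theta_m(y_\lambda+u_\lambda)\le\sup_\lambda\theta_m(y_\lambda)-\tfrac12|u_\beta|+\sup_\lambda\theta_m(u_\lambda).$$
If $\theta_n(u_\lambda)\ne0$, then $2^{-n}\le2\|u\|$. Hence $\sum_n\sup_\lambda\theta_n(u_\lambda)\le6\|u\|^2$, and
$$v(y+u)\ge v(y)+\tfrac12|u_\beta|-6\|u\|^2.$$
So $\frac12e_\beta^*\in\partial^{F,0}v(y)$. Such points $y$ approximate $p$, which proves (11).

*The objective.* Since $X$ is nonseparable, there are an uncountable set $\Lambda_0\subset\Lambda$ and points $x_\beta\in X$, $\beta\in\Lambda_0$, at mutual distances at least $3$. Put
$$w_\beta(p)=v(p-p_\beta e_\beta)+p_\beta^2,\qquad h(x,p)=\min\Big\{v(p)+1,\ \inf_{\beta\in\Lambda_0}\big(w_\beta(p)+\|x-x_\beta\|\big)\Big\}.$$
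We have $w_\beta\ge v$, with equality exactly where $p_\beta=0$. Terms with $\|x-x_\beta\|\ge1$ do not affect $h$. Locally, therefore, at most one $\beta$ matters, and $h$ is continuous.

Every $p$ has a zero coordinate in $\Lambda_0$. Hence $h_{\inf}=v$, and the solutions at $p$ are exactly the points $x_\beta$ with $p_\beta=0$.

Near such a pair $(x_\beta,p)$, we have $h(x,q)=w_\beta(q)+\|x-x_\beta\|$. This function has the two-sided derivative $2q_\beta$ in the direction $(0,e_\beta)$. Thus $(x^*,q^*)\in\partial^{F,\varepsilon}h(x,q)$ implies
$$|\langle q^*,e_\beta\rangle-2q_\beta|\le\varepsilon\|e_\beta\|.$$
Passing to the limit, $(0,p^*)\in\partial^Lh(x_\beta,p)$ implies $\langle p^*,e_\beta\rangle=0$. In view of (11), estimate (1) fails. ∎

### Proof of Corollary 1

Let $h(x,p)=f(x)+g(p-x)$ and $(0,p^*)\in\partial^Lh(x_0,p_0)$. Take defining sequences $(x_k^*,p_k^*)\in\partial^{F,\varepsilon_k}h(x_k,p_k)$. Increments of the forms $(u,u)$ and $(0,u)$ show that
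$$x_k^*+p_k^*\in\partial^{F,\varepsilon_k}f(x_k),\qquad p_k^*\in\partial^{F,\varepsilon_k}g(p_k-x_k).$$
Since $f$ and $g$ are lsc and $h(x_k,p_k)\to h(x_0,p_0)$, we have $f(x_k)\to f(x_0)$ and $g(p_k-x_k)\to g(p_0-x_0)$. Hence $p^*\in\partial^Lf(x_0)\cap\partial^Lg(p_0-x_0)$. It remains to apply Theorems 1 and 3. ∎
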